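# Meta-Frieren Revisited: One Supermartingale for Feel-Good Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-Frieren, due to Arsenyan and Dalalyan, divides a sequence of rounds among agents that are themselves learning. Its guarantee has two parts: a general regret bound for the selection rule, and a time-uniform high-probability bound for agents running Feel-Good Thompson Sampling (FGTS). We give shorter proofs of both under the original assumptions. Our bounds imply the original ones, constants included. The first part follows from one identity. The second, where the main simplification lies, follows from one supermartingale, built from the normalizing constant of the posterior and the exponential of the *realized* regret. This removes the passage through conditional expected regret in earlier proofs, along with the concentration term that it costs.

## 1. Introduction

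In this paper, we revisit the analysis of a bandit problem with two levels. A meta-learner repeatedly picks one of $K$ agents, and that agent plays one round of its own contextual bandit. Since an agent improves only when picked, its past rewards tend to understate its value. The Meta-Frieren rule of Arsenyan and Dalalyan (2026), cited below as [AD], compensates by adding the agent's regret bound to an optimistic score.

The analysis in [AD] rests on two results. Their Theorem 1 converts guarantees for the agents into a guarantee for the meta-learner. Their Proposition 2, with its consequences Theorems 4 and 5, supplies such a guarantee for FGTS and carries most of the technical work. We prove both results from the definitions.

For the selection rule, the original proof is already short and our gain is modest. We use the same optimism principle, but keep the agent's regret in the comparison of scores. One inequality then gives the theorem and also shortens its applications.

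For FGTS, the structure of the proof changes. The argument of [AD] has four stages:

1. It replaces the regret by its conditional expectation and decouples it.
2. It compares the increments of the normalizing constant with their conditional means through a martingale.
3. It bounds these means using the Cauchy–Schwarz inequality, Hoeffding's lemma and a chord inequality.
4. It returns to the realized regret by the Azuma–Hoeffding inequality and a union bound over time.

We instead multiply the normalizing constant by the exponential of the realized regret. The unknown optimal reward then cancels from each increment, and the mean of the remaining linear term is exactly the quantity that decoupling controls. One Taylor bound shows that the compensated product is a supermartingale, and Ville's inequality finishes the proof.

Altogether we recover Theorems 1 and 4–7 and Proposition 2 of [AD]. We do not revisit their applications to GP-UCB or to misspecified models, which can use our two theorems unchanged.

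Section 2 reviews earlier proofs and Section 3 fixes the setting. The two general theorems are proved in Sections 4 and 5. The appendices contain the calculations for particular model classes.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\log_+u=\max\{0,\log u\}$ and $\pi_n=\pi^2n^2/3$. All functions are measurable, and all maxima have measurable maximizers. A statement about an agent "for all $n$" concerns all visits that take place. We use *Ville's inequality* (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t: M_t\ge1/\delta)\le\delta$.

## 2. Related Work

Optimistic selection among learning algorithms extends the UCB argument of Auer et al. (2002). Scores that include a base learner's regret bound appear in Abbasi-Yadkori et al. (2020), Cutkosky et al. (2020) and Arora et al. (2021). The gap-dependent analysis of Cutkosky et al. measures a learner by its realized average loss. This is also the idea behind inequality (2) below, and we claim no new principle at the meta level.

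FGTS, the decoupling coefficient, and the use of the normalizing constant as a potential are due to Zhang (2022), who bounded the expected regret. Lemma 1 is his linear decoupling bound, written in an orthonormal basis. It is closely related to the information-ratio bound of Russo and Van Roy (2016). Foster et al. (2023) and Neu et al. (2024) combine the optimistic posterior with other decision rules.

The closest works are [AD] and the slightly earlier paper of Li, Zhao and Gu (2026). The latter proves a high-probability bound for a fixed horizon and a constant feel-good coefficient. It also treats a "current-step" variant of FGTS, which we do not consider. For the algorithm studied here, both papers pair the normalizing constant with *conditional averages*, and both need a separate Azuma–Hoeffding step to reach the realized regret. Exponential supermartingales are themselves standard in bandit theory; see, for example, Neu (2015). Our contribution is the choice of supermartingale in Theorem 2 and its direct verification.

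## 3. The Two-Stage Problem

We use the model of [AD]. Index $i\in[K]$ has a context law $P_i$ and a mean reward function $f_i(\mathbf x,\mathbf c)$. The functions may be deterministic or drawn at random before play begins. Let $H_t$ be the record of indices, contexts, actions and rewards through round $t$.

> **Round $t$.**
> 1. Knowing $H_{t-1}$, the meta-learner picks $I_t\in[K]$.
> 2. A fresh context $\mathbf C_t\sim P_{I_t}$ is shown to agent $I_t$, which plays $\mathbf X_t$.
> 3. The reward $R_t=f_{I_t}(\mathbf X_t,\mathbf C_t)+\varepsilon_t$ is observed, where $\varepsilon_t$ is conditionally centred.

Let $N_i(t)$ count the visits to $i$ through round $t$. A subscript $(i,j)$ refers to the $j$th such visit. Put

$$
f_i^\star(\mathbf c)=\max_{\mathbf x}f_i(\mathbf x,\mathbf c),\qquad
\mu_i=\int f_i^\star\,dP_i,\qquad
\mu^\star=\max_i\mu_i,\qquad
\Delta_i=\mu^\star-\mu_i,
$$

and let $\mathcal I^\star=\{i:\Delta_i=0\}$.

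**Regret definition.** The regret of agent $i$ after $n$ visits and the total regret are

$$
\mathcal R_{i,n}=\sum_{j=1}^n\big(f_i^\star(\mathbf C_{i,j})-f_i(\mathbf X_{i,j},\mathbf C_{i,j})\big),
\qquad
\mathcal R(T)=\sum_{i=1}^K\big(N_i(T)\Delta_i+\mathcal R_{i,N_i(T)}\big).
\tag{1}
$$

## 4. The Selection Rule and Its Regret Guarantee

### 4.1 Concentration assumptions

Fix $\delta\in(0,1)$ and set $\alpha=\delta/(3K)$. We need the assumption of [AD] only at this confidence level.

**Assumption (MF).** *For each $i$, there are known, deterministic, nonnegative sequences such that each of the following holds for all $n\ge1$ with probability at least $1-\alpha$:*

$$
\mathcal R_{i,n}\le B_i(n,\alpha),\qquad
\Big|\frac1n\sum_{j=1}^nf_i^\star(\mathbf C_{i,j})-\mu_i\Big|\le \mathrm{rad}_i^{\rm ctx}(n),\qquad
\Big|\frac1n\sum_{j=1}^n\varepsilon_{i,j}\Big|\le \mathrm{rad}_i^{\rm noise}(n).
$$

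Let $\mathcal E$ be the intersection of these $3K$ events, so that $\mathbb P(\mathcal E)\ge1-\delta$. Write $\mathrm{rad}_i=\mathrm{rad}_i^{\rm ctx}+\mathrm{rad}_i^{\rm noise}$ and $B_i(n)=\max_{1\le s\le n}B_i(s,\alpha)$, with $B_i(0)=0$.

### 4.2 The rule and its analysis

Meta-Frieren picks an index maximizing $\mathrm{UCB}_{i,N_i(t-1)}$, where $\mathrm{UCB}_{i,0}=+\infty$ and

$$
\mathrm{UCB}_{i,n}=\frac1n\sum_{j=1}^nR_{i,j}+\frac{B_i(n)}n+\mathrm{rad}_i(n).
$$

For $i\notin\mathcal I^\star$, let $n_i(T)$ be the least $n\in[T]$ with $B_i(n)/n+2\,\mathrm{rad}_i(n)<\Delta_i$, or $T$ if there is none.

**Theorem 1.** *Under (MF), the following hold on $\mathcal E$ for every $T\ge1$. For each index $i$,*

$$
n\Delta_i+\mathcal R_{i,n}\le B_i(n)+2n\,\mathrm{rad}_i(n),\qquad 1\le n<N_i(T).
\tag{2}
$$

*Moreover, $N_i(T)\le n_i(T)$ for $i\notin\mathcal I^\star$, and*

$$
\mathcal R(T)\le\sum_{i\notin\mathcal I^\star}\Big(n_i(T)\Delta_i+B_i\big(n_i(T)\big)\Big)+\max_{\boldsymbol\nu}\sum_{i\in\mathcal I^\star}B_i(\nu_i),
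\tag{3}
$$

*where $\boldsymbol\nu$ ranges over nonnegative integer vectors with sum at most $T$.*

**Proof.** Let $\xi_{i,n}$ be the sum of the two quantities inside absolute values in (MF). By (1),

$$
\mathrm{UCB}_{i,n}-\mu_i=\frac{B_i(n)-\mathcal R_{i,n}}n+\big(\mathrm{rad}_i(n)+\xi_{i,n}\big).
$$

On $\mathcal E$, the first term on the right is nonnegative and the second lies in $[0,2\,\mathrm{rad}_i(n)]$. Hence the winning score of every round is at least $\mu^\star$. For $1\le n<N_i(T)$, the score $\mathrm{UCB}_{i,n}$ has won a round, so the left side is at least $\Delta_i$. This gives (2).

Since $\mathcal R_{i,n}\ge0$, no such $n$ meets the condition defining $n_i(T)$, and so $N_i(T)\le n_i(T)$. Now (3) follows from (1), because $\mathcal R_{i,n}\le B_i(n)$, each $B_i$ is nondecreasing, and the counts sum to $T$. ∎

The last two assertions are [AD, Theorem 1]. To see the use of (2), take $B_i(n)=C_1\sqrt n$ and $\mathrm{rad}_i(n)=C_2/\sqrt n$. With $n=N_i(T)-1$, it shows that index $i$ contributes at most $\Delta_i+2(C_1+C_2)\sqrt{N_i(T)}$ to (1). By Cauchy–Schwarz,

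$$
\mathcal R(T)\le2(C_1+C_2)\sqrt{KT}+\|\boldsymbol\Delta\|_1 .
$$

This halves the constant in [AD] and needs no separation of small and large gaps.

## 5. Feel-Good Thompson Sampling

Until Section 5.4, we fix one agent and drop its index. Thus $\mathbf C_j,\mathbf X_j,R_j,\varepsilon_j$ refer to its $j$th visit. The visits may be scheduled by any meta-learner.

### 5.1 Model and sampling rule

The agent has candidate functions $(f_\theta)_{\theta\in\Theta}$ and a prior $p_0$. Let $\mathbf x(\theta,\mathbf c)$ maximize $f_\theta(\cdot,\mathbf c)$, let $f_\theta^\star(\mathbf c)$ be the maximum, and write $h_\theta=f_\theta-f$. At visit $j$, the agent draws $\vartheta_j$ from

$$
p_j(d\theta)\propto\exp\Big(\sum_{s<j}\Big[\lambda_sf_\theta^\star(\mathbf C_s)-\eta\big(f_\theta(\mathbf X_s,\mathbf C_s)-R_s\big)^2\Big]\Big)\,p_0(d\theta)
$$

and plays $\mathbf X_j=\mathbf x(\vartheta_j,\mathbf C_j)$. The assumptions are those of [AD].

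**Assumption (FGTS-N).** *Given the past and the current index, context and action, $e^{\rho\varepsilon_j}$ has mean at most $e^{\rho^2/2}$ for every real $\rho$.*

**Assumption (FGTS-F).** *(i) The functions $f$ and $f_\theta$ are deterministic with values in $[0,1]$. (ii) For some $m\ge1$, we have $h_\theta(\mathbf x,\mathbf c)=\langle\mathbf a(\theta,\mathbf c),\boldsymbol\phi(\mathbf x,\mathbf c)\rangle$, where both maps take values in $\mathbb R^m$ and each $\mathbf a(\cdot,\mathbf c)$ is bounded.*

**Assumption (FGTS-P).** *The parameters are deterministic, with $0<\eta\le1/4$ and $\lambda_1\ge\lambda_2\ge\dots>0$.*

Call $D\ge1$ a *decoupling constant* if, for every context $\mathbf c$ and every law $q$ on $\Theta$,

$$
\mathbb E\big[h_{\vartheta}(\mathbf X,\mathbf c)\big]\le\sqrt{D\,\mathbb E\big[h_{\vartheta'}(\mathbf X,\mathbf c)^2\big]},
\qquad(\vartheta,\vartheta')\sim q\otimes q,\quad\mathbf X=\mathbf x(\vartheta,\mathbf c).
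\tag{4}
$$

The squared decoupling coefficient $\mathrm{dc}(\Theta)^2$ of [AD], when finite, is such a constant by definition. Part (ii) of (FGTS-F) serves only to allow $D=m$; see Lemma 1 in Appendix A.1.

### 5.2 A general high-probability bound

Let $\ell_j=f^\star(\mathbf C_j)-f(\mathbf X_j,\mathbf C_j)\ge0$ be the regret at visit $j$, and put $S_n=\eta^{-1}\sum_{j\le n}\lambda_j^2$. Define

$$
g_j(\theta)=\eta h_\theta(\mathbf X_j,\mathbf C_j)^2-2\eta h_\theta(\mathbf X_j,\mathbf C_j)\varepsilon_j+\lambda_j\big(f^\star(\mathbf C_j)-f_\theta^\star(\mathbf C_j)\big),
\qquad
Z_n=\int e^{-\sum_{j\le n}g_j}\,dp_0 .
$$

On each sample path, $g_j$ is bounded in $\theta$, so $0<Z_n<\infty$. Expanding the square in the sampling rule shows that $p_j=Z_{j-1}^{-1}e^{-\sum_{s<j}g_s}p_0$.

**Theorem 2.** *Assume (FGTS-N), (FGTS-F)(i) and (FGTS-P), and let $D$ be a decoupling constant. Set*

$$
M_n=Z_n\exp\Big(\sum_{j=1}^n\lambda_j\ell_j-DS_n\Big).
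$$

*Then $(M_{N(t)})_{t\ge0}$ is a supermartingale with respect to $(H_t)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\lambda_n\mathcal R_n\le DS_n+\log\frac1{\delta Z_n}\qquad\text{for all }n\ge1.
\tag{5}
$$

**Proof.** The process changes only when the agent is visited. Consider visit $j$, condition on everything up to the arrival of the context $\mathbf C_j=\mathbf c$, and write $\lambda=\lambda_j$. We have $Z_j/Z_{j-1}=\int e^{-g_j}dp_j$, and multiplication by $e^{\lambda\ell_j}$ cancels $f^\star(\mathbf c)$:

$$
\frac{Z_j}{Z_{j-1}}e^{\lambda\ell_j}=\int\exp\Big(\lambda\big(f_\theta^\star(\mathbf c)-f(\mathbf X_j,\mathbf c)\big)-\eta h_\theta(\mathbf X_j,\mathbf c)^2+2\eta h_\theta(\mathbf X_j,\mathbf c)\varepsilon_j\Big)\,p_j(d\theta).
\tag{6}
$$

We must show that (6) has mean at most $e^{D\lambda^2/\eta}$. Given $\mathbf X_j$, the factor $e^{2\eta h_\theta\varepsilon_j}$ has mean at most $e^{2\eta^2h_\theta^2}\le e^{\eta h_\theta^2/2}$. By Tonelli's theorem, the mean of (6) is therefore at most $\mathbb Ee^Y$, where

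$$
Y=\lambda U-\tfrac\eta2V^2,\qquad U=f^\star_{\vartheta'}(\mathbf c)-f(\mathbf X,\mathbf c),\qquad V=h_{\vartheta'}(\mathbf X,\mathbf c),
$$

and $\vartheta,\vartheta',\mathbf X$ are as in (4) with $q=p_j$. Note that $|U|,|V|\le1$ and $D/\eta\ge4$. Put $s=(\mathbb EV^2)^{1/2}$. Since $\vartheta'$ has the same law as $\vartheta$, and $\mathbf X$ is greedy for $\vartheta$,

$$
\mathbb EU=\mathbb E\big[f_\vartheta^\star(\mathbf c)-f(\mathbf X,\mathbf c)\big]=\mathbb E\big[h_\vartheta(\mathbf X,\mathbf c)\big]\le s\sqrt D .
$$

If $\lambda\ge1/4$, then $Y\le\lambda\le D\lambda^2/\eta$, as required. Otherwise $Y\le1/4$, and Taylor's formula with $e^{1/4}\le4/3$ gives $e^Y\le1+Y+\frac23Y^2$. As $Y^2\le2\lambda^2+\eta^2V^4/2\le2\lambda^2+\eta V^2/8$, we obtain

$$
\mathbb Ee^Y\le1+\Big(\lambda s\sqrt D-\frac{5\eta}{12}s^2\Big)+\frac43\lambda^2
\le1+\frac{3D\lambda^2}{5\eta}+\frac{D\lambda^2}{3\eta}\le e^{D\lambda^2/\eta},
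$$

where the bracket was maximized over $s$. This proves the supermartingale property.

Since $M_0=1$, Ville's inequality gives $M_n<1/\delta$ for all $n$ with probability at least $1-\delta$. Taking logarithms and using $\sum_{j\le n}\lambda_j\ell_j\ge\lambda_n\mathcal R_n$ yields (5). ∎

Proposition 2 of [AD] allows values in $[0,\mathsf A]$ and noise with variance proxy $\sigma^2$, subject to $4\eta b^2\le1$ with $b=\max\{\mathsf A,\sigma\}$. To cover this case, divide all rewards and functions by $b$ and replace $(\eta,\lambda_j)$ by $(b^2\eta,b\lambda_j)$. The algorithm, condition (4) and both sides of (5) are unchanged, so (5) still holds.

In our notation, the bound of that proposition is

$$
\lambda_n\mathcal R_n\le \mathrm{dc}(\Theta)^2\,\bar S_n+\log\frac2{\delta Z_n}+\lambda_n\mathsf A\sqrt{\frac n2\log\frac{\pi_n}\delta}.
$$

Here $\bar S_n=\bar\kappa_nn\lambda_n^2/\eta$, where $\bar\kappa_n$ is the maximum over agents of $n^{-1}\sum_{j\le n}(\lambda_j/\lambda_n)^2$. Since $\bar S_n\ge S_n$, inequality (5) implies this bound and shows that its last term can be deleted.

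### 5.3 Well-specified discrete and continuous classes

Write $\bar\lambda_n=n^{-1}\sum_{j\le n}\lambda_j$.

**Theorem 3.** *Assume (FGTS-N), (FGTS-F) and (FGTS-P), and let $\delta\in(0,1/2)$. In each case below, the stated bound holds for all $n\ge1$ with probability at least $1-\delta$.*

*(a) If $q^\star=p_0\{\theta:f_\theta\equiv f\}>0$, then*

$$
\lambda_n\mathcal R_n\le mS_n+\log\frac1{\delta q^\star}.
\tag{7}
$$

*(b) Let $p_0$ be uniform on the Euclidean unit ball $\Theta\subset\mathbb R^d$. If $f=f_{\theta^\star}$ for some $\theta^\star\in\Theta$, and $\|f_\theta-f_{\theta'}\|_\infty\le\gamma\|\theta-\theta'\|_2$ on $\Theta$ for some $\gamma>0$, then*

$$
\lambda_n\mathcal R_n\le mS_n+\log\frac3\delta+d\log_+(2\gamma n)+\bar\lambda_n+\frac{4\eta}n\log\frac2\delta .
\tag{8}
$$

The proof is in Appendix A.2. For comparison with [AD], put $G_n=\sqrt{n\log(2n/\delta)}$. Their Theorem 4 is (7) with $\bar S_n$ in place of $S_n$ and with $\log2+\lambda_nG_n$ added on the right, so it follows at once.

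Their Theorem 5 is (8) with $\bar S_n$ in place of $S_n$ and with last term $(\lambda_n+4\eta/n)G_n$. If $n\ge\log(2/\delta)$, then $G_n\ge\log(2/\delta)$ and their bound follows from (8). Otherwise it follows from $\mathcal R_n\le n\le G_n$.

The horizon-free tuning of [AD] takes $\eta=1/4$ and $\lambda_j=\sqrt{\mathsf L/(4mj)}$. For a well-specified finite class with uniform prior, it gives

$$
\mathcal R_n\le\tfrac52\log(6n)\sqrt{mn\mathsf L},\qquad\mathsf L=\log(2|\Theta|/\delta).
\tag{9}
$$

In case (b), it gives

$$
\mathcal R_n\le4\log(3n)\sqrt{mn\mathsf L},\qquad\mathsf L=\log(6/\delta)+d\big(1+\log_+(2\gamma)\big).
\tag{10}
$$

Appendix A.3 derives these bounds from (7) and (8).

### 5.4 Regret under Meta-Frieren

Let each agent use one of these tunings with $\alpha=\delta/(3K)$ in place of $\delta$, and let $B_i(n,\alpha)$ be the corresponding bound (9) or (10). As in [AD], set

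$$
u(n)=\max_i\frac{B_i(n,\alpha)}{\sqrt n},\qquad w(n)=3\sqrt{2\log(\pi_n/\alpha)},\qquad\mathrm{rad}_i(n)=\frac{w(n)}{2\sqrt n}.
$$

**Theorem 4.** *Suppose that every agent satisfies the hypotheses of (9) or (10). With probability at least $1-\delta$, Meta-Frieren satisfies, for all $T\ge1$,*

$$
\mathcal R(T)\le u(T)\sqrt{T|\mathcal I^\star|}+\big(u(T)+w(T)\big)^2\sum_{i\notin\mathcal I^\star}\frac1{\Delta_i}+\big(K-|\mathcal I^\star|\big)+\|\boldsymbol\Delta\|_1 .
$$

The proof is in Appendix B. Theorems 6 and 7 of [AD] follow: they have $(2u(T)+w(T))^2$ in the second term and an extra factor $u(T)\ge1$ in the third.

## Conclusion

The selection rule is governed by inequality (2), and an FGTS agent by the supermartingale of Theorem 2. Both arguments keep the realized regret in the calculation throughout. For FGTS, this reduces the time-uniform high-probability bound to a one-step moment estimate and Ville's inequality.

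## References

Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

R. Arora, T. V. Marinov and M. Mohri. Corralling stochastic bandit algorithms. *AISTATS*, 2021.

[AD] V. Arsenyan and A. Dalalyan. Meta-Frieren: Beyond single level online learning. arXiv:2611.07169, 2026.

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

D. J. Foster, N. Golowich, J. Qian, A. Rakhlin and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

X. Li, Q. Zhao and Q. Gu. High-probability regret bounds for Feel-Good Thompson Sampling. arXiv:2610.19513, 2026.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

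G. Neu, M. Papini and L. Schwartz. Optimistic information-directed sampling. *COLT*, 2024.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

T. Zhang. Feel-Good Thompson Sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2):834–857, 2022.

## Appendix A. Bounds for Particular Model Classes

### A.1 The decoupling constant

**Lemma 1** (Zhang, 2022). *Under (FGTS-F), inequality (4) holds with $D=m$.*

**Proof.** Fix $\mathbf c$ and $q$. Let $\mathbf v=(v_1,\dots,v_k)$, with $k\le m$, be an orthonormal basis in $L^2(q)$ of the span of the coordinates of $\mathbf a(\cdot,\mathbf c)$. Then $\mathbf a(\cdot,\mathbf c)=\mathbf A\mathbf v$ outside one $q$-null set, for some matrix $\mathbf A$. Outside this set, $h_\theta(\mathbf x,\mathbf c)=\langle\mathbf v(\theta),\boldsymbol\psi(\mathbf x)\rangle$ for all $\mathbf x$, where $\boldsymbol\psi=\mathbf A^\top\boldsymbol\phi(\cdot,\mathbf c)$. Hence

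$$
\big(\mathbb E\,h_\vartheta(\mathbf X,\mathbf c)\big)^2\le\mathbb E\|\mathbf v(\vartheta)\|_2^2\;\mathbb E\|\boldsymbol\psi(\mathbf X)\|_2^2=k\,\mathbb E\big[h_{\vartheta'}(\mathbf X,\mathbf c)^2\big].
$$

The inequality is Cauchy–Schwarz. The equality uses orthonormality and the independence of $\vartheta'$ and $\mathbf X$. ∎

### A.2 Proof of Theorem 3

We apply Theorem 2 with $D=m$, so it remains to bound $Z_n$ from below.

(a) Every $g_j(\theta)$ vanishes when $f_\theta\equiv f$. Hence $Z_n\ge q^\star$.

(b) We use the same volume comparison as [AD] and Li, Zhao and Gu (2026). Let $r=\min\{1,1/(2\gamma n)\}$. The ball $(1-r)\theta^\star+r\Theta$ lies in $\Theta$ and has prior mass $r^d$. Its points satisfy $\|h_\theta\|_\infty\le2\gamma r\le1/n$, and therefore $f^\star-f_\theta^\star\le1/n$. Restricting the integral defining $Z_n$ to this ball gives

$$
-\log Z_n\le d\log_+(2\gamma n)+\bar\lambda_n+\frac\eta n\Big(1+2\sum_{j=1}^n|\varepsilon_j|\Big).
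\tag{11}
$$

Since $e^{|x|}\le e^x+e^{-x}$, the conditional mean of $e^{|\varepsilon_j|}$ is at most $2\sqrt e<4$. Apply Ville's inequality to $\prod_{j\le N(t)}(e^{|\varepsilon_j|}/4)$. With probability at least $1-\delta/3$, it gives $\sum_{j\le n}|\varepsilon_j|\le n\log4+\log(3/\delta)$ for all $n$. As $\eta\le1/4$ and $\delta<1/2$, the last term of (11) is then at most

$$
\log2+\frac\eta n\log\frac{9e}{\delta^2}\le\log2+\frac{4\eta}n\log\frac2\delta .
$$

Inserting this into (5), used with failure probability $2\delta/3$, proves (8). ∎

### A.3 Proof of (9) and (10)

The tuning gives $mS_n\le\mathsf L\log(en)$ and $1/\lambda_n=2\sqrt{mn/\mathsf L}$. For a finite class, $q^\star\ge1/|\Theta|$, so (7) yields $\mathcal R_n\le(4+2\log n)\sqrt{mn\mathsf L}$. This implies (9), because $\frac52\log6>4$.

For (10), we may assume $n\ge4\mathsf L$, since otherwise $\mathcal R_n\le n\le2\sqrt{n\mathsf L}$. Then $\bar\lambda_n\le2\lambda_n\le1/2$ and $n^{-1}\log(2/\delta)\le1/4$. The last four terms of (8) thus sum to at most

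$$
\log(3/\delta)+d\log_+(2\gamma)+d\log n+1\le\mathsf L\log(en).
$$

Therefore $\mathcal R_n\le4\log(en)\sqrt{mn\mathsf L}$, which implies (10). ∎

## Appendix B. Proof of Theorem 4

We first check (MF). Its regret condition is (9) or (10). For the radii, recall the Chernoff bound: if adapted increments have conditional moment generating functions at most $e^{v\rho^2/2}$, then the average of the first $n$ exceeds $\sqrt{2v\log(\pi_n/\alpha)/n}$ in absolute value with probability at most $2\alpha/\pi_n$. These probabilities sum over $n$ to $\alpha$.

Set the increments to zero for visits that never occur. For the noise, take $v=1$. For $f_i^\star(\mathbf C_{i,j})-\mu_i$, which is conditionally centred and lies in an interval of length one, Hoeffding's lemma gives $v=1/4$. The two radii add up to $w(n)/(2\sqrt n)$, so (MF) holds.

Work on $\mathcal E$ and write $u=u(T)$ and $w=w(T)$. Both functions are nondecreasing. Take a suboptimal index that has been visited, and let $n=N_i(T)-1$. By (2), or trivially if $n=0$,

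$$
n\Delta_i+\mathcal R_{i,n}\le(u+w)\sqrt n .
$$

This forces $\sqrt n\le(u+w)/\Delta_i$, so the left side is at most $(u+w)^2/\Delta_i$. The last visit to $i$ adds at most $\Delta_i+1$. The optimal indices contribute at most

$$
u\sum_{i\in\mathcal I^\star}\sqrt{N_i(T)}\le u\sqrt{T|\mathcal I^\star|}.
$$

Summing these contributions in (1) proves the theorem. ∎
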